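# THE BEST POSSIBLE POWER OF MODEL CHECKING BY SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression model is to be checked on a pool of $N$ units, of which only $n=o(N)$ can be labelled. We ask how much power any sampling scheme can deliver, for a specified null model and Gaussian errors of known variance. For bounded departures that are nearly constant on the slices of a partition, we find the exact limiting minimax power of one-stage, two-stage and fully sequential sampling. The slice size and the number of slices that the budget can cover are assumed to exceed a power of $\log N$. With one stage, the sample size in the classical power formula is replaced by $(nN)^{1/2}$. Using the responses to guide the sampling multiplies the budget $n$ by a universal constant, the value of a Brownian optimal stopping problem. This constant lies between 1.12 and 1.14 for a single pilot study, and between 1.4 and 1.5 for sequential sampling. For bounded departures in a periodic Sobolev ball, with uniform covariates and the analogous growth conditions, we find the exact one-stage limit and prove that sequential sampling gains no more than a doubling of the budget.

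*Key words and phrases:* Adaptive sampling, cluster sampling, lack-of-fit test, measurement constraint, minimax power, optimal stopping.

## 1. Introduction

When covariates are plentiful and responses are expensive, a lack-of-fit test has to choose the units that it labels. Han, Ma, Ren and Wang (2023) proposed structure-adaptive-sampling (SAS) for this task. As in Guo, Wang and Zhu (2016), the covariates are reduced to an index $\omega$. A pilot study estimates the mean residual $M(\omega)$, the main sample is drawn from a density proportional to the estimate of $M^2(\omega)$, and a weighted version of the statistic of Zheng (1996) is applied. We ask how much more power is available when both the sampling scheme and the test are arbitrary, and how much of that power is due to the pilot.

For fully observed data, sharp minimax power is well understood. See Ermakov (1990) and Ingster and Suslina (2003) for white noise, and Ingster and Sapatinas (2009) for regression with a uniform random design. Biedermann and Dette (2001) optimized the design density of nonparametric specification tests. None of these works allows selection from a pool. Pool-based testing was formalized by Balcan, Blais, Blum and Yang (2012), who studied orders of label complexity for Boolean functions.

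The closest lower bounds come from adaptive sensing (Arias-Castro, Candès and Davenport, 2013; Castro, 2014; Castro, Lugosi and Savalle, 2014) and from the search for a biased coin (Jamieson, Haas and Recht, 2016). They concern sparse signals that can be measured repeatedly, and they are sharp up to constant or logarithmic factors. Tao (2026) studies the minimax value of outcome feedback in an estimation problem. In our problem each unit has only one response, and the hardest departures are so diffuse that the entire pool cannot locate them. The value of feedback then lies in a constant factor, which a rate calculation cannot detect.

To our knowledge, Theorem 1 gives the first exact limit for the minimax power of a nonparametric lack-of-fit test under response-adaptive sampling from a finite pool. It shows that feedback helps even when no pilot can estimate $M$, but saves less than a third of the labels. The large gain comes from labelling neighbouring units together. Theorem 2 extends Ermakov's sharp asymptotics to one-stage sampling from a pool and bounds the gain from feedback over Sobolev balls.

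Section 2 states the results and Section 3 concludes. The proofs are in Sections S1–S4.

## 2. Main results

### 2.1 Setting

Let $X_1,\dots,X_N$ be independent with distribution $P$. After subtracting the null regression function and scaling, the responses are
$$Y_i=l(X_i)+\varepsilon_i ,$$
where the $\varepsilon_i$ are independent $N(0,1)$ variables, independent of the covariates. We test $\mathbb H_0:l=0$.

A *scheme* sees all the covariates, may randomize, and reveals at most $n$ responses in stages. The units labelled at a stage may depend on everything seen before. For $R\in\{1,2,\infty\}$ and a class $\mathcal F$ of departures, let
$$\beta_R(\mathcal F)=\sup\ \inf_{l\in\mathcal F}\Pr\nolimits_l(\text{reject}).$$
The supremum is over all schemes with at most $R$ stages and all tests of a fixed level $\alpha\in(0,1)$. Thus $R=1$ means that the sampling ignores the responses, and $R=2$ allows a pilot study.

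We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $Z$ for a standard normal variable, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Each class below has a separation $\rho$ and an effective number $H$ of slices. Put $m=N/H$ and $J=n/m$. These are the size of a slice and the number of slices that the budget can cover.

**Assumption 1.** As $N\to\infty$,
$$n/N\to0,\qquad \min(m,J)/\log^8N\to\infty,\qquad \rho^2\{nN/(2H)\}^{1/2}\to b\in(0,\infty).$$

The last expression is the classical chi-square drift $n'\rho^2/(2H)^{1/2}$ at the sample size $n'=(nN)^{1/2}$. Assumption 1 implies $m\rho^2\asymp J^{-1/2}$ and $n\rho^2\asymp J^{1/2}$.

### 2.2 Sliced alternatives

Partition the covariate space into $H$ slices of equal probability, for example along an index $\omega$. Let $\mu_j$ be the mean of $l$ on slice $j$, and let $\Pi l$ equal $\mu_j$ there. For a fixed $L>0$ and any $\eta\ge0$ with $n\eta^4\to0$, define
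$$\mathcal F=\{l:\ \|l\|_\infty\le L,\ \ \|l-\Pi l\|_\infty\le\eta,\ \ \|\Pi l\|_{L_2(P)}\ge\rho\}.$$

Let $B$ be a standard Brownian motion. We use three classes of stopping times:

- $\mathcal T_1$ consists of the constants in $[0,1]$;
- $\mathcal T_2$ consists of the times $a+\Delta$, with $a\in[0,1]$ constant and $\Delta\in[0,1-a]$ a function of $B_a$;
- $\mathcal T_\infty$ consists of all stopping times bounded by one.

Define
$$c_R=\sup_{\tau\in\mathcal T_R,\ \mathbb E\tau>0}\frac{2\,\mathbb E\int_0^\tau B_t^2\,dt}{\mathbb E\tau}.\tag{2.1}$$
This is a finite-horizon index in the sense of Gittins (1979). By Itô's formula, $3c_\infty$ is the best constant $C$ in $\mathbb EB_\tau^4\le C\,\mathbb EB_\tau^2$ for $\tau\le1$.

**Theorem 1.** *Suppose Assumption 1 holds. Then, for $R\in\{1,2,\infty\}$,*
$$\beta_R(\mathcal F)\to\Phi\big(c_R^{1/2}\,b-z_\alpha\big).$$

**Proposition 1.** *We have $c_1=1$, $\ 1.12<c_2\le1.14$, and $7/5<c_\infty<3/2$.*

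Since $b^2$ is proportional to $n$, an optimal $R$-stage scheme with $n$ labels is asymptotically as powerful as an optimal one-stage scheme with $c_Rn$ labels. A pilot study therefore saves between 10% and 13% of the labels. Sequential sampling saves between $2/7$ and $1/3$ of them.

We next describe procedures that approach these limits. A *threshold rule* has rational times $0<t_1<\dots<t_k=1$ and thresholds $\theta_1,\dots,\theta_{k-1}\ge0$. Its stopping time $\tau$ is the first $t_r$ with $|B_{t_r}|\le\theta_r$, or one if there is none. Put $A=\mathbb E\int_0^\tau B_t^2dt$ and fix a small $\gamma>0$. Choose $m_-\sim m$ so that every $m_-t_r$ is an integer and, with probability tending to one, every slice has at least $m_-$ units.

**Algorithm 1.**

1. Select each slice independently with probability $p=(1-2\gamma)n/(N\mathbb E\tau)$.
2. In a selected slice $j$, let $B_j(t)$ be $m_-^{-1/2}$ times the sum of its first $m_-t$ responses. At stage $r$, label up to time $t_r$ in the slices that the rule has not stopped. Let $\tau_j$ be the stopping time and $Q_j=B_j(\tau_j)^2-\tau_j$.
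3. Reject if the sum of the $Q_j$ over the selected slices exceeds $z_\alpha(4ApH)^{1/2}$.
4. Stop and reject if a stage of Step 2 would take the label count above $(1-\gamma)n$. Reject also if the scan of Lemma S.5 rejects. The scan uses $o(n)$ labels at the first stage.

**Remark 1.** Suppose that, with null probability tending to one, a scheme takes $o(m)$ labels from every slice. The proof of Theorem 1 shows that its worst-case power over $\mathcal F$ is then at most $\alpha+o(1)$, whatever test is used. This covers uniform subsampling. It also covers SAS whenever its sampling density stays bounded relative to that of the pool.

**Remark 2.** Algorithm 1 keeps its asymptotic level when $\|l\|_\infty=o(\rho)$. Hence the null regression function may be replaced by an estimate with uniform error $o_p(\rho)$, computed from $o(n)$ separate units. Because $n\rho^2\to\infty$, a parametric rate of estimation suffices.

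### 2.3 Smooth alternatives

Let $P$ be uniform on the torus $[0,1]^d$, and let $\hat l_k$ be the Fourier coefficients of $l$. For fixed $s,L>0$, define
$$\mathcal S=\Big\{l:\ \|l\|_\infty\le L,\ \ \sum_{k\in\mathbb Z^d}|k|^{2s}|\hat l_k|^2\le1,\ \ \|l\|_2\ge\rho\Big\}.$$
With $v_d$ the volume of the unit ball, put
$$h=\Big(\frac{d\rho^2}{4s+d}\Big)^{1/(2s)},\qquad H=\frac{(4s+d)v_d}{2(2s+d)}\,h^{-d}.\tag{2.2}$$

**Theorem 2.** *Suppose Assumption 1 holds with $H$ given by (2.2). Then*
$$\beta_1(\mathcal S)\to\Phi(b-z_\alpha),\qquad \limsup\beta_\infty(\mathcal S)\le\Phi(2^{1/2}b-z_\alpha).$$

The critical separation is thus $\rho\asymp(nN)^{-s/(4s+d)}$, compared with the classical $n^{-2s/(4s+d)}$. If $N=n^a$, the growth conditions hold for $\max\{1,d/(4s)\}<a<1+d/(2s)$. At the upper end of this range, $\rho$ reaches the parametric order $n^{-1/2}$. The one-stage limit is approached by labelling all units in randomly chosen small cubes and applying a statistic of Zheng's type, together with the scan.

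## 3. Concluding remarks

In the settings studied here, selection from the pool changes the detection rate, while feedback from the responses changes at most a constant. For sliced alternatives that constant is (2.1). For Sobolev balls we have only placed it between one and two, and its exact value remains open. Our results concern worst-case power. They do not preclude larger gains from SAS against a particular localized departure.

## S1. Useful lemmas

Throughout, $C$ denotes a constant that may change from line to line. We often use the fact that a martingale with predictable variation $o_p(1)$ is $o_p(1)$.

For the lower bounds, we may assume that a scheme labels exactly $n$ units $i_1,\dots,i_n$, in an order fixed at the start of each stage. Under $\mathbb H_0$, the variable $\xi_t=Y_{i_t}$ is $N(0,1)$ and independent of the past, which includes the pool, the randomization and $i_t$.

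Give $l$ a centred Gaussian prior, and let $\Sigma$ be the covariance matrix of $\{l(X_i)\}_{i\le N}$ given the pool. Define
$$u_t=\sum_{r<t}\Sigma_{i_ti_r}\xi_r,\qquad I=\sum_{t=1}^nu_t^2 .$$
Note that $\sum_tu_t\xi_t$ is a statistic of Zheng's type, and that $I$ is its predictable variation. We impose, for a constant $b_0$,
$$\max_i\sum_j|\Sigma_{ij}|=o_p\{(\log N)^{-1/2}\},\quad n\max_i\Sigma_{ii}^2=o_p(1),\quad n\max_i\sum_j\Sigma_{ij}^2\le2b_0^2+o_p(1).\tag{S.1}$$
In Lemmas S.1–S.3, stochastic orders refer to $\mathbb H_0$.

The first lemma turns a bound on $I$ into a bound on power.

**Lemma S.1** (Power from information). *Suppose (S.1) holds and $I\le v^2+o_p(1)$ for a constant $v\ge0$. Then the prior-averaged power of any level-$\alpha$ test is at most $\Phi(v-z_\alpha)+o(1)$.*

The next lemma is an in-probability counterpart of the degree-two case of the revealment inequality of Schramm and Steif (2010), which suggested the factor two.

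**Lemma S.2** (General information bound). *Under (S.1), every scheme has $I\le2b_0^2+o_p(1)$, and every one-stage scheme has $I\le b_0^2+o_p(1)$.*

For slices, the factor can be identified exactly.

**Lemma S.3** (Sharp information bound). *Suppose Assumption 1 holds. Let $\Sigma_{ij}=\rho_1^2$ when units $i$ and $j$ share a slice, and $\Sigma_{ij}=0$ otherwise. Suppose that, with probability tending to one, an $R$-stage scheme takes at most $m_+$ labels from each slice, where $m_+\le2m$ is a nonrandom positive integer. Then $I\le\{c_R/2+o_p(1)\}\rho_1^4nm_+$.*

The fourth lemma shows that the drift of the stopped statistic, per unit of squared signal, is smallest for weak signals. Here $\mathbb E_\lambda$ refers to Brownian motion with drift $\lambda$.

**Lemma S.4** (Threshold rules). *(i) For every $c<c_R$, some threshold rule with $k\le R$ has $2A/\mathbb E\tau>c$.*

*(ii) For every threshold rule, $Q=B_\tau^2-\tau$ satisfies $\mathbb E_0Q=0$, $\mathbb E_0Q^2=4A$, and $2A\lambda^2\le\mathbb E_\lambda Q\le\lambda^2$ for all $\lambda\in\mathbb R$.*

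The last lemma deals with concentrated departures. It uses the multiscale allocation known in property testing as Levin's work investment strategy; see Berman, Raskhodnikova and Yaroslavtsev (2014). Call slice $j$ *heavy* if $m\mu_j^2\ge\log^2N$, and *light* otherwise. Put $\mathcal E=H^{-1}\sum_{\rm heavy}\mu_j^2$.

**Lemma S.5** (Scan). *Consider any partition into $H$ slices of equal probability, with $m/\log^2N\to\infty$ and $n/m\ge\log^2N$. There is a one-stage test with $o(n)$ labels and size $o(1)$ whose power tends to one whenever $\|l\|_\infty\le L$ and $n\mathcal E/\log^3N\to\infty$.*

Under Assumption 1, the last condition holds if $\mathcal E\ge\rho^2/\log N$.

## S2. Proofs of Lemmas

### Proof of Lemma S.1

Let $U_i(t)=\sum_{r\le t}\Sigma_{ii_r}\xi_r$. This is a martingale with conditionally Gaussian increments. No unit is labelled twice, so its predictable variation is at most $\sum_j\Sigma_{ij}^2$. The exponential maximal inequality and a union bound give
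$$U^*:=\max_{i,t}|U_i(t)|=O_p\{(\log N/n)^{1/2}\}.$$
Writing $\zeta=\max_i\sum_j|\Sigma_{ij}|$, we obtain
$$n(\zeta U^*)^2=o_p(1).\tag{S.2}$$

The selection rule does not enter the posterior of $l$. Under the prior mixture, the law of $\xi_t$ given the past is therefore $N(\hat u_t,1+\nu_t)$, where $0\le\nu_t\le\Sigma_{i_ti_t}$ and $\hat u_t$ is entry $i_t$ of the posterior mean vector $\mathbf m$.

Let $\mathbf D$ be the diagonal indicator matrix of $\{i_1,\dots,i_{t-1}\}$. Gaussian conditioning gives $\mathbf m+\Sigma\mathbf D\mathbf m=U(t-1)$. Hence $|\hat u_t-u_t|\le\zeta U^*/(1-\zeta)$ when $\zeta<1$, and $\sum_t(\hat u_t-u_t)^2=o_p(1)$ by (S.2).

The likelihood ratio $\Lambda$ of the mixture to the null satisfies
$$\log\Lambda=\sum_t\frac{\hat u_t\xi_t-\hat u_t^2/2}{1+\nu_t}+\frac12\sum_t\Big\{\frac{\nu_t\xi_t^2}{1+\nu_t}-\log(1+\nu_t)\Big\}.$$
The terms of the second sum have conditional mean and variance $O(\nu_t^2)$, so this sum is $o_p(1)$. Since $I=O_p(1)$, it follows that
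$$\log\Lambda=\sum_tu_t\xi_t-I/2+o_p(1).$$

Fix $v'>v$. Define the predictable variables $\tilde u_t=u_t\mathbf 1\{\sum_{r\le t}u_r^2\le v'^2\}$, and let $\tilde\Lambda=\exp\{\sum_{t\le n}(\tilde u_t\xi_t-\tilde u_t^2/2)\}$. Then $\mathbb E\tilde\Lambda=1$, $\mathbb E\tilde\Lambda^2\le e^{v'^2}$ and $\Lambda-\tilde\Lambda=o_p(1)$. Thus $\mathbb E|\Lambda-\tilde\Lambda|=2\mathbb E(\tilde\Lambda-\Lambda)_+\to0$.

Add an independent $N(0,1)$ variable $\xi_{n+1}$ with coefficient $\tilde u_{n+1}=(v'^2-\sum_{t\le n}\tilde u_t^2)^{1/2}$. By its moment generating function, $W=\sum_{t\le n+1}\tilde u_t\xi_t$ is exactly $N(0,v'^2)$. For any level-$\alpha$ test $\Psi$, the Neyman–Pearson lemma gives
$$\mathbb E(\Psi\tilde\Lambda)=\mathbb E\big(\Psi e^{W-v'^2/2}\big)\le\Phi(v'-z_\alpha).$$
Letting $v'\downarrow v$ completes the proof. □

### Proof of Lemma S.2

Let $\tilde U_i$ be $U_i$ frozen just before unit $i$ is labelled, so that $\tilde U_{i_t}(n)=u_t$. Then $\tilde U(t)=\tilde U(t-1)+g_t\xi_t$, where the predictable vector $g_t$ is column $i_t$ of $\Sigma$ with entries $i_1,\dots,i_t$ set to zero. Consequently,
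$$I\le\|\tilde U(n)\|^2=\sum_t\|g_t\|^2\xi_t^2+2\sum_t\langle\tilde U(t-1),g_t\rangle\xi_t .$$
The last sum has predictable variation at most $n(\zeta U^*)^2$, so it is $o_p(1)$ by (S.2). Also $\sum_t\|g_t\|^4=O_p(1/n)$. Therefore
$$I\le\sum_t\|g_t\|^2+o_p(1)\le2b_0^2+o_p(1).$$

For a one-stage scheme, the labelled set is known in advance, and we can restrict all vectors to its coordinates. The same argument applies, now with $\sum_t\|g_t\|^2=\sum_{r<t}\Sigma_{i_ri_t}^2\le b_0^2+o_p(1)$. □

### Proof of Lemma S.3

Put $\kappa=c_R/2$ and $V_0=0$. For $r\in\{1,2,\infty\}$, define
$$V_r(t,x)=\sup_{\tau\in\mathcal T_r,\ \tau\le1-t}\mathbb E\int_0^\tau\{(x+B_u)^2-\kappa\}\,du .\tag{S.3}$$
Then $V_r\ge0$, and $V_R(0,0)=0$ by (2.1). Comparing the same stopping time at two starting points gives
$$|V_r(t,x)-V_r(t,y)|\le|x-y|(|x|+|y|+2).\tag{S.4}$$
One may run for a fixed time $\Delta\le1-t$ and then continue optimally. With the convention $\infty-1=\infty$, this gives
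$$V_r(t,x)\ge(x^2-\kappa)\Delta+\Delta^2/2+\mathbb EV_{r-1}(t+\Delta,x+B_\Delta).\tag{S.5}$$

In computing $I$, ignore all labels after the first $m_+$ of each slice. This changes $I$ with probability $o(1)$. Say that a slice is in state $(t,x)$ if $m_+t$ of its responses have been revealed and their sum is $m_+^{1/2}x$. By the maximal inequality and a union bound, the largest $x^2$ over all slices and times is $O_p(\log N)$.

Suppose that $r$ stages remain, and that the current stage takes $m_+\Delta$ labels from a slice in state $(t,x)$. Represent the new responses by the increments of a fresh Brownian motion $B$. Their contribution to $I/(\rho_1^4m_+^2)$ is
$$\Gamma=m_+^{-1}\sum_{i=0}^{m_+\Delta-1}(x+B_{i/m_+})^2 .$$
Its conditional mean is at most $x^2\Delta+\Delta^2/2$. By (S.5), the variable
$$\Gamma-\kappa\Delta+V_{r-1}(t+\Delta,x+B_\Delta)-V_r(t,x)\tag{S.6}$$
has nonpositive conditional mean. By (S.4), its conditional variance is at most $C\Delta(1+x^2)$. Within a stage, these variables are conditionally independent across slices.

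Sum (S.6) over all slices and stages. The values of $\Delta$ add up to at most $n/m_+$, so the total conditional variance is $O_p\{(n/m_+)\log N\}$. This is $o_p\{(n/m_+)^2\}$, because $n/m_+\ge J/2$. The value functions telescope from $V_R(0,0)=0$ to nonnegative terminal values. Hence
$$I/(\rho_1^4m_+^2)\le\{\kappa+o_p(1)\}\,n/m_+ .\qquad\square$$

### Proof of Lemma S.4

(i) Put $\kappa=c/2$. For $R=1$, take $\tau=1$. Otherwise, take $\tau\in\mathcal T_R$ with $\mathbb E\int_0^\tau(B_t^2-\kappa)dt>0$.

For $R=2$, the conditional gain $(B_a^2-\kappa)\Delta+\Delta^2/2$ is convex in $\Delta$. It is maximized by $\Delta=1-a$ if $B_a^2>\kappa-(1-a)/2$, and by $\Delta=0$ otherwise. By continuity, $a$ may be taken rational and in $(0,1)$. This is a threshold rule.

For $R=\infty$, round $\tau$ up to the grid $\{1/k,\dots,1\}$. The gain remains positive for large $k$. By backward induction, the optimal rule on this grid stops at the first $r/k$ with $f_r(B_{r/k})\le0$, where $f_k=0$ and
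$$f_r(x)=(x^2-\kappa)/k+1/(2k^2)+\mathbb E\{f_{r+1}(x+k^{-1/2}Z)\}_+ .$$
The absolute value of a normal variable increases stochastically with the absolute value of its mean. So each $f_r$ with $r<k$ is even and increasing in $|x|$, and the optimal rule is a threshold rule.

(ii) The null moments follow from $Q=2\int_0^\tau B_t\,dB_t$. Let $\psi_t(x)=\Pr_0(\tau\ge t\mid|B_t|=x)$. We claim that $\psi_t$ is nondecreasing. It equals one for $t\le t_1$. For $t_r<t\le t_{r+1}$,
$$\psi_t(x)=\mathbb E_0\big[\psi_{t_r}(|B_{t_r}|)\mathbf 1\{|B_{t_r}|>\theta_r\}\ \big|\ B_t=x\big].$$
Given $B_t=x$, the variable $B_{t_r}$ is normal with mean $xt_r/t$ and a variance free of $x$. The claim follows by induction.

Let $\lambda\ne0$ and $g_t(x)=e^{-\lambda^2t/2}\sinh(\lambda x)/(\lambda x)$. Itô's formula, a change of measure and symmetry give
$$\mathbb E_\lambda Q=2\lambda\int_0^1\mathbb E_\lambda(B_t;\tau\ge t)\,dt=2\lambda^2\int_0^1\mathbb E_0\{B_t^2g_t(|B_t|)\psi_t(|B_t|)\}\,dt .$$
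Under the probability measure $t^{-1}B_t^2\,d\Pr_0$, the variable $g_t(|B_t|)$ has mean one. Both $g_t$ and $\psi_t$ are nondecreasing, so Chebyshev's association inequality bounds the last integrand below by $\mathbb E_0(B_t^2;\tau\ge t)$. Since $\psi_t\le1$, the integrand is at most $t$. Integration gives both bounds. □

### Proof of Lemma S.5

With probability tending to one, every slice contains at least $m/2$ units. For each $t=1,2,4,\dots$ not exceeding $m/2$, draw $\lfloor n/(t\log^2N)\rfloor$ slices uniformly with replacement, and label the first $t$ units of each. Reject if the sum of any such $t$ responses exceeds $(8t\log N)^{1/2}$ in absolute value. This uses $O(n/\log N)$ labels, and the size is at most $2nN^{-4}$.

For a heavy slice $j$, let $t(j)$ be the smallest power of two that is at least $32\log N/\mu_j^2$. For large $N$, we have $t(j)\le64\log N/\mu_j^2\le m/2$. The expected number of draws that hit a heavy slice $j$ at its own level $t(j)$ is at least
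$$\sum_{\rm heavy}\frac{n}{2Ht(j)\log^2N}\ge\frac{n\mathcal E}{128\log^3N}\to\infty .$$
The draws are independent, so such a hit occurs with probability tending to one.

Condition on the draws and the slice memberships, and take the first hit. Its sum has absolute mean at least $2(8t\log N)^{1/2}$ and variance at most $t(1+L^2)$. Chebyshev's inequality completes the proof. □

## S3. Proofs of the asymptotic results

For attainability, it suffices to construct tests of asymptotic size at most $\alpha$, since we can use them at a level $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$. To obtain uniformity, we consider an arbitrary sequence of departures and pass to subsequences when needed.

### Proof of Theorem 1

*Impossibility.* Let $l$ be constant on slices, with independent $N(0,\rho_1^2)$ values, where $\rho_1=(1+H^{-1/4})\rho$. Since $H\to\infty$ and $\rho^2\log H\to0$, the prior probability of $\mathcal F$ tends to one.

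For some $m_+\sim m$, all slices have at most $m_+$ units with probability tending to one. On this event, the three quantities in (S.1) are $O(J^{-1/2})$, $O(1/m)$ and at most $nm_+\rho_1^4\to2b^2$. Lemma S.3 gives $I\le c_Rb^2+o_p(1)$, and Lemma S.1 gives
$$\limsup\beta_R(\mathcal F)\le\Phi(c_R^{1/2}b-z_\alpha).$$
For the schemes in Remark 1, Lemma S.3 applies with $m_+=o(m)$, and so Lemma S.1 applies with $v=0$.

*Attainability.* We analyse Algorithm 1. Let $\delta_j$ indicate that slice $j$ is selected, and put $G=pH\asymp J$.

Under $\mathbb H_0$, Step 2 uses $m_-\sum_j\delta_j\tau_j=\{1-2\gamma+o_p(1)\}n$ labels. By Lemma S.4 and the central limit theorem, $T=(4AG)^{-1/2}\sum_j\delta_jQ_j$ is asymptotically $N(0,1)$. The size therefore tends to $\alpha$.

Now let $l\in\mathcal F$. If $\mathcal E\ge\rho^2/\log N$, the scan rejects with probability tending to one. So assume $\mathcal E<\rho^2/\log N$, and ignore the scan.

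We first reduce to $l=\Pi l$. Given the slice memberships, the responses in slice $j$ are independent copies of $\mu_j+e+\varepsilon$, where $\mathbb Ee=0$ and $|e|\le\eta$. With $e'$ an independent copy of $e$, their chi-square divergence from $N(\mu_j,1)$ is $\mathbb E\exp(ee')-1\le\eta^4$. By the chain rule and Pinsker's inequality, replacing $l$ by $\Pi l$ changes the rejection probability by at most $(n\eta^4)^{1/2}\to0$. Exceeding the budget causes rejection, so it remains to bound $\Pr(T>z_\alpha)$ from below with the budget ignored.

Each $B_j$ is now a Brownian motion with drift $\lambda_j=m_-^{1/2}\mu_j$, observed at the times $t_r$. The expected number of selected heavy slices is at most $Gm\mathcal E=o(J^{1/2})$. Since $Q_j\ge-1$, their contribution to $T$ is at least $-o_p(1)$.

For the light slices,
$$S:=p\sum_{\rm light}\lambda_j^2\ge\{1-o(1)\}Gm\rho^2\asymp J^{1/2}.$$
Let $Q_j^0$ be the statistic computed from the same Brownian motion with its drift removed, and let $D_j=Q_j-Q_j^0$. The number of selected light slices is $G\{1+o_p(1)\}$, so $(4AG)^{-1/2}\sum_{\rm light}\delta_jQ_j^0$ is asymptotically $N(0,1)$.

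By Lemma S.4, $\sum_{\rm light}\delta_jD_j$ has mean at least $2AS$. We have $\mathbb ED_j^2\le C(1+\lambda_j^4)$. Also, $\mathbb ED_j^2\to0$ as $\lambda_j\to0$ by dominated convergence, because ties with the thresholds have probability zero. Hence $\mathbb ED_j^2\le\gamma'+C_{\gamma'}\lambda_j^4$ for every $\gamma'>0$, and
$$\operatorname{var}\Big(\sum_{\rm light}\delta_jD_j\Big)\le\gamma'G+C_{\gamma'}S\log^2N .$$
Since $G=O(S^2)$, $\log^2N=o(S)$ and $\gamma'$ is arbitrary, this variance is $o(S^2)$.

Thus $T$ is bounded below by an asymptotically standard normal variable plus
$$\{1-o_p(1)\}(AG)^{1/2}m\rho^2=\{(1-2\gamma)\,2A/\mathbb E\tau\}^{1/2}\,b-o_p(1).$$
Apply Lemma S.4(i) and let $\gamma\downarrow0$. □

### Proof of Remark 2

Suppose $\|l\|_\infty=o(\rho)$. Each sum in the scan moves by $o(t^{1/2})$, so its rejection probability still tends to zero. The reduction to $\Pi l$ applies because $n\rho^4\to0$.

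Now $\max_j\lambda_j^2=o(J^{-1/2})$, so the label count is unchanged to first order. By Lemma S.4(ii), $\sum_j\delta_jD_j$ has mean $o(J^{1/2})$, and as above its variance is $o(J)$. Hence $T$ remains asymptotically $N(0,1)$. Under the alternatives, a uniform perturbation of order $o(\rho)$ changes neither $b$ nor the condition $n\eta^4\to0$. □

### Proof of Theorem 2

We use Ermakov's (1990) weight $w(y)=(1-|y|^{2s})_+$ on $\mathbb R^d$. Direct integration gives
$$\frac{\int|y|^{2s}w}{\int w}=\frac d{4s+d},\qquad \frac{\int w^2}{\int w}=\frac{4s}{4s+d},\qquad \frac{h^d\int w^2}{(\int w)^2}=\frac1H .\tag{S.7}$$

Let $K$ be smooth, even and compactly supported, with Fourier transform $\hat K\ge0$. We can make $\hat K$ arbitrarily close to $w$, both uniformly and in $L_1\{(1+|y|^{2s})dy\}$. To do so, multiply the inverse transform of $w$ by a wide dilation of a smooth, compactly supported, positive definite function that equals one at zero.

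Since $Nh^d\asymp m\gg\log N$, Bernstein's inequality gives, uniformly in $i$,
$$\sum_j\Big|K\Big(\frac{X_i-X_j}h\Big)\Big|=O_p(m),\qquad \sum_jK^2\Big(\frac{X_i-X_j}h\Big)=\{1+o_p(1)\}Nh^d\!\int K^2 .\tag{S.8}$$

*Impossibility.* Fix $\gamma>0$ and put $h_1=(1+\gamma)^{1/s}h$. Take the stationary Gaussian prior with covariance $(1+\gamma)\rho^2K\{(x-x')/h_1\}/K(0)$. Then $\mathbb E\|l\|_2^2=(1+\gamma)\rho^2$, and
$$\mathbb E\sum_k|k|^{2s}|\hat l_k|^2\to\frac{4s+d}{(1+\gamma)d}\cdot\frac{\int|y|^{2s}\hat K}{\int\hat K}.$$
By (S.7), this limit is less than one when $\hat K$ is close enough to $w$. Both quadratic functionals have relative variance $O(h^d)$. Dudley's entropy bound gives $\|l\|_\infty=O_p\{\rho\log^{1/2}(1/h)\}=o_p(1)$. So the prior probability of $\mathcal S$ tends to one.

By (S.8) at bandwidth $h_1$, condition (S.1) holds with
$$2b_0^2=(1+\gamma)^{2+d/s}\lim\, nN\rho^4h^d\,\frac{\int\hat K^2}{(\int\hat K)^2}.$$
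By (S.7), $b_0\to b$ as $\hat K\to w$ and $\gamma\downarrow0$. Lemmas S.1 and S.2 now give both upper bounds on the power.

*Attainability with one stage.* Let $q=\lceil\log\log N\rceil$. Tile the torus by cubes of side $1/\lfloor(qh)^{-1}\rfloor\sim qh$, with a uniform random shift. Select each cube $c$ independently with probability $p=(1-\gamma)n/N$, write $\delta_c$ for its indicator, and label all units in the selected cubes.

The expected number of selected cubes is of order $J/q^d\to\infty$. The label count is therefore $\{1-\gamma+o_p(1)\}n$, and we can ignore the event that the budget is exceeded. Define
$$\mathcal K(x,x')=K\Big(\frac{x-x'}h\Big)\sum_c\delta_c\mathbf 1\{x,x'\in c\},\qquad T=\sum_{i<j}\mathcal K(X_i,X_j)Y_iY_j,$$
and put $\sigma^2=pN^2h^d\int K^2/2\asymp m^2J$.

Divide each cube into $q^{2d}$ equal subcubes, and use these as the slices in Lemma S.5. Their expected size $m'\asymp m/q^d$ meets the conditions of that lemma. Reject if $T>z_\alpha\sigma$ or if the scan rejects.

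Write $T=T_0+T_1+T_2$, where $T_r$ has degree $r$ in $l$. Given the pool and the cubes, $T_0$ is a centred Gaussian quadratic form. By (S.8), its operator norm is $O_p(m)=o_p(\sigma)$. Its variance is $\sigma^2\{1+o_p(1)\}$, by (S.8) and because pairs split by the tiling account for an expected fraction $O(1/q)$. Thus $T_0/\sigma$ is asymptotically $N(0,1)$ for every sequence of shifts, and the size tends to $\alpha$.

Now let $l\in\mathcal S$, and define
$$e_c=N\int_cl^2,\qquad a_c=\binom N2\int_c\!\int_cK\Big(\frac{x-x'}h\Big)l(x)l(x')\,dx\,dx' .$$
Since $\hat K$ is nonnegative and bounded, $0\le a_c\le Cme_c$. The same double integral over the whole torus equals $h^d\sum_k\hat K(hk)|\hat l_k|^2$, and
$$\sum_kw(hk)|\hat l_k|^2\ge\|l\|_2^2-h^{2s}\ge\frac{4s}{4s+d}\|l\|_2^2 .$$

The shift separates two points at distance $O(h)$ with probability $O(1/q)$. The separated pairs therefore contribute $O(h^d\|l\|_2^2/q)$ to the double integral in expected absolute value. By Markov's inequality, outside a set of shifts of probability $o(1)$,
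$$\sum_ca_c\ge\tfrac12N^2h^d\|l\|_2^2\,\{\chi-o(1)\},\qquad \chi=\frac{4s}{4s+d}-\|\hat K-w\|_\infty .\tag{S.9}$$
We take $\hat K$ close enough to $w$ that $\chi>0$. Fix a sequence of such shifts, and call a cube *large* if $e_c>\log^3N$. Along subsequences, there are two cases.

**Case 1.** *The large cubes carry a share of $\|l\|_2^2$ that is bounded away from zero.*

Let $\Pi$ average over the subcubes, whose sides are of order $h/q$. Split $l$ at frequency $q^{1/2}/h$. The Sobolev constraint controls the high frequencies, and Poincaré's inequality controls the low ones. This gives
$$\|l-\Pi l\|_2\le h^sq^{-s/2}+Cq^{-1/2}\|l\|_2=o(\|l\|_2).$$
Hence the cubes with $N\int_c(\Pi l)^2<e_c/2$ carry a vanishing share of $\|l\|_2^2$. Every other large cube has a subcube whose mean $\mu$ satisfies $m'\mu^2\ge e_c/(2q^{2d})\ge\log^2N$.

It follows that $\mathcal E\ge\rho^2/(Cq^{2d})\ge\rho^2/\log N$ for large $N$. The scan rejects with probability tending to one.

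**Case 2.** *The share of the large cubes tends to zero.*

Put $S=pN\|l\|_2^2\ge(1-\gamma)n\rho^2\asymp J^{1/2}$. Given the $\delta_c$, the sum $T_1+T_2$ has mean $\sum_c\delta_ca_c$. The variance formula for U-statistics, $\|l\|_\infty\le L$ and Young's inequality bound its variance by
$$CN^2\!\iint\mathcal K^2(x,x')l^2(x')\,dx\,dx'+CN^3\!\int\Big\{\int\mathcal K(x,x')l(x')\,dx'\Big\}^2dx\le Cm^2\sum_c\delta_ce_c .$$
The right side has expectation $Cm^2S$. Thus $T_1+T_2=\sum_c\delta_ca_c+o_p(mS)$.

Drop the nonnegative terms that belong to large cubes. This lowers the expectation by $o(mS)$, and the remaining sum has variance at most $Cm^2S\log^3N=o(m^2S^2)$. By (S.9),
$$\frac{T_1+T_2}\sigma\ge\frac{Nh^dS\{\chi-o_p(1)\}}{2\sigma}\ge\Big\{\frac{(1-\gamma)nNh^d}{2\int\hat K^2}\Big\}^{1/2}\rho^2\{\chi-o_p(1)\}.$$
By (S.7), the limit of the right side approaches $b$ as $\hat K\to w$ and $\gamma\downarrow0$.

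Combining the two cases gives $\liminf\beta_1(\mathcal S)\ge\Phi(b-z_\alpha)$. □

## S4. Proof of Proposition 1

For a constant $\tau=a$, the ratio in (2.1) equals $a$. Hence $c_1=1$.

### The bounds on $c_2$

Define the convex decreasing function
$$g(y)=2\mathbb E(Z^2-y)_+=4\big\{(1-y)\Phi(-y^{1/2})+y^{1/2}\phi(y^{1/2})\big\}.$$
Insert the optimal $\Delta$ from the proof of Lemma S.4(i). For $c\ge1$, we find that $c_2\le c$ if and only if
$$g\Big(\frac12+\frac{c-1}{2a}\Big)\le1+\frac{c-1}{1-a}\qquad\text{for all }a\in(0,1).\tag{S.10}$$
For $c=1.12$, this fails at $a=3/7$, since $g(0.64)>1.23>1.21$.

For $c=1.14$, put $u=0.14/a$. We have $g(1/2)<1.359$ and $g(1)<0.969$, so (S.10) holds when $u\ge1$. When $u<1$, convexity bounds its left side by $1.359-0.39u$. Then (S.10) follows from
$$0.14\Big(\frac{0.39}a+\frac1{1-a}\Big)\ge0.14\,(1+0.39^{1/2})^2>0.359 .$$

### The lower bound on $c_\infty$

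Stop at time one, or earlier if $B_t$ hits the line $t/2-\gamma$. Let $\phi_t$ be the $N(0,t)$ density. On survival, $B_t$ has density
$$\phi_t(x)\big[1-\exp\{-2\gamma(x-t/2+\gamma)/t\}\big],\qquad x>t/2-\gamma .$$
Divide by $2\gamma$ and let $\gamma\downarrow0$. Times $t\le\gamma^2$ contribute $O(\gamma)$, and for later times the quotient is dominated by $\phi_t(x)(|x|+t^{1/2})/t$. Hence
$$\frac{\mathbb E\tau}{2\gamma}\to\int_0^1t^{-1/2}\,\mathbb E(Z-t^{1/2}/2)_+\,dt,\qquad \frac{\mathbb E\int_0^\tau B_t^2dt}{2\gamma}\to\int_0^1t^{1/2}\,\mathbb E\{Z^2(Z-t^{1/2}/2)_+\}\,dt .$$

Write $\phi_0=\phi(0)$. Taylor's theorem gives, for $u\ge0$,
$$\mathbb E(Z-u)_+\le\phi_0-u/2+\phi_0u^2/2,\qquad \mathbb E\{Z^2(Z-u)_+\}\ge2\phi_0-u/2 .$$
Integration yields $c_\infty\ge(32\phi_0-3)/(25\phi_0-3)$. This exceeds $7/5$ because $\phi_0<2/5$.

### The upper bound on $c_\infty$

Let $\kappa=c_\infty/2$, and let $V=V_\infty$ be as in (S.3). Itô's formula gives $0\le\mathbb E\{(1-\tau)B_\tau^2\}=\mathbb E\int_0^\tau(1-t-B_t^2)dt$, so $\kappa\le1$.

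Suppose, for a contradiction, that $\kappa\ge3/4$. Let $W$ be a Brownian motion started at $\gamma>0$. Let $\tau_0$ be the minimum of one and its hitting time of zero.

*Step 1: a nearly optimal rule that stays positive.* Let $\gamma^2<\kappa'<\kappa$. We claim that some stopping time $\tau\le\tau_0$ satisfies $a_2>\kappa'a_0$, where $a_k=\mathbb E\int_0^\tau W_t^k\,dt$.

To see this, split the path of $|B|$ into its successive passages from $0$ to $\gamma$ and from $\gamma$ to $0$. On passages of the first kind, $B_t^2-\kappa'<0$. If the claim were false, the strong Markov property would show that those of the second kind also contribute a nonpositive expectation to $\int_0^\tau(B_t^2-\kappa')dt$, for every $\tau\in\mathcal T_\infty$. This contradicts $\kappa'<\kappa$.

The function $f(x)=x^3-3\gamma^2x+2\gamma^3=(x-\gamma)^2(x+2\gamma)$ is nonnegative for $x\ge0$ and vanishes at $\gamma$. Itô's formula for $(1-t)f(W_t)$ therefore gives $a_3\le3(1+\gamma^2)a_1$. Together with $a_2^2\le a_1a_3$, this yields
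$$a_1\ge\kappa'a_0/(3+3\gamma^2)^{1/2}.$$

*Step 2: $V(t,x)>0$ whenever $t<1$ and $x>\kappa^{1/2}t$.* Put $r=1-t$ and $x'=x-r^{1/2}\gamma$, which is positive for small $\gamma$. The process $u\mapsto x'+r^{1/2}W_{u/r}$ is a Brownian motion started at $x$. Stopping it at $r\tau$, with $\tau$ from Step 1, gives
$$\frac{V(t,x)}{ra_0}\ge x'^2+\frac{2x'r^{1/2}\kappa'}{(3+3\gamma^2)^{1/2}}+r\kappa'-\kappa .$$
As $\gamma\downarrow0$ and $\kappa'\uparrow\kappa$, the right side tends to $x^2+2x\kappa(r/3)^{1/2}-\kappa t$. Since $\kappa\ge3/4$, this limit is at least
$$x^2+x(\kappa r)^{1/2}-\kappa t>\kappa t(r^{1/2}-r)\ge0 .$$

*Step 3: a contradiction.* By optimal stopping theory, $V(t,W_t)+\int_0^t(W_u^2-\kappa)du$ is a continuous supermartingale whose compensator grows only when $V(t,W_t)=0$ (Karatzas and Shreve, 1998, Appendix D). Moreover, $V(\tau_0,W_{\tau_0})=0$, because $V(t,0)=0$ and $V(1,x)=0$.

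As in Jacka (1993), apply Tanaka's formula to the nonnegative semimartingale $V(t,W_t)$. Its local time is nonnegative, so
$$0\le V(0,\gamma)\le\mathbb E\int_0^{\tau_0}(W_t^2-\kappa)\mathbf 1\{V(t,W_t)>0\}\,dt\le\mathbb E\int_0^{\tau_0}(W_t^2-\kappa)\mathbf 1\{W_t>\kappa^{1/2}t\}\,dt .$$
The last inequality uses Step 2 and the fact that $W_t^2\le\kappa$ when $0\le W_t\le\kappa^{1/2}t$.

On survival, $W_t$ has density $\phi_t(x-\gamma)-\phi_t(x+\gamma)$. Divided by $2\gamma$, this tends to $x\phi_t(x)/t$. Pass to the limit as before, integrate in $x$, and substitute $t=v^2$. We obtain
$$\kappa\int_0^1e^{-\kappa v^2/2}\,dv\le\int_0^1v^2(2+\kappa v^2)e^{-\kappa v^2/2}\,dv .$$

For $\kappa\in[3/4,1]$, the left side is at least $\kappa(1-\kappa/6)\ge21/32>0.656$. Since $(2+y)e^{-y/2}\le2-y^2/6$ on $[0,1]$, the right side is at most $2/3-\kappa^2/42<0.654$. This contradiction proves $c_\infty<3/2$. □
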